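\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Periods and modes of the exact null distribution\\ of the discrete total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $d=\sum_j|X_{j+1}-X_j|$ be the discrete total variation of a uniform multinomial
histogram with $N$ observations in $n$ cells. Tables of its exact law show several local
maxima for $n=3,4,6$. We ask whether the law becomes unimodal once there are enough cells,
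and find that this depends on the parity of $n$. There is a non-explicit $n_0$ such that,
for each fixed $n\ge n_0$ and all large $N$, the law has exactly one mode on its support if
$n$ is even and exactly three if $n$ is odd. The two additional modes are $2N-4$ and $2N$.
The proof rests on a local expansion valid for every fixed $n\ge3$. Its periods are the
divisors $q$ of $n$, and on the scale $d\asymp\sqrt N$ a period $q\ge3$ has relative
amplitude $O(N^{-(n-1-2n/q)/2})$, with this exact order when $q\mid N$. The number of modes
is asymptotic to $N/3$ for $n=3$. It is asymptotic to an explicit multiple of $\sqrt N$ for
$n=6$ (the constant depending on $N$ modulo $3$) and for $n=4$ with even $N$. In all other
cases it is $o(\sqrt N)$. For every odd $n\ge5$ and large $N$ we list the modes in the upper
tail. For $n=7$, $n=8$ and $10\le n<n_0$ our exact count of all modes is conditional on a
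property of the limit density.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ record how $N$ independent observations fall into $n\ge3$ ordered,
equally likely cells. Put $r=n-1$, $D_j=X_{j+1}-X_j$, $D=(D_1,\ldots,D_r)$ and
\[
	d=|D|_1=\sum_{j=1}^{r}|D_j|,\qquad p(k)=\Pr(d=k),\qquad \Delta p(k)=p(k+1)-p(k).
\]
The discrete total variation $d$ is the statistic of the comb test of Bani\'c and
Elezovi\'c~\cite{ct}. For $n\ge4$ its support is $\{0,\ldots,2N\}$ without the value $1$ if
$n\mid N$, and without the value $0$ otherwise. For $n=3$ the same description holds on
$[0,N]$ \cite[Proposition~2.1]{limit}. The vector $D/\sqrt N$ converges in law to
$G=n^{-1/2}(Z_2-Z_1,\ldots,Z_n-Z_{n-1})$, where the $Z_i$ are independent standard normal
variables \cite[Theorem~3.1]{limit}. We write $\varphi$ for the density of $G$ and $f$ for
the density of $S=|G|_1$.

A \emph{mode} is a run of one or more consecutive support points of equal mass, this mass
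being larger than that of the adjacent support points. Let $M_n(N)$ be the number of modes;
the law is \emph{unimodal} if $M_n(N)=1$. The conspicuous cases of multimodality all have few
cells, and the subject of this paper is the following question. \emph{Is the exact law
unimodal for large $N$ as soon as there are enough cells, and if not, how many modes does it
have?}

Except in Section~\ref{sec:density}, $n$ is fixed and $N\to\infty$. Constants $c,C>0$ and
implied constants may depend on $n$. We write $y=k/\sqrt N$, and $[u^k]$ extracts a
coefficient.

\paragraph{Relation to the literature.}
For $n=3$, Bani\'c and Elezovi\'c proved a local limit theorem with a sawtooth of period $3$
\cite[Theorem~3.2]{exact}. For $n\ge4$ the available information on the modes is numerical
\cite[Numerical observation~2.2]{limit}: there are secondary maxima near the center for
$n=4$ and $n=6$, and tiny maxima in the far tail for several other $n$. Problem~3 of
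\cite[Section~6]{exact} asks for the periodic term behind the cases $n=4,6$ and whether those
maxima persist. The defect $2N-d$ is studied in~\cite{sparse} in the opposite regime, with
$N$ fixed and $n$ large. Up to scale, $S$ is the mean successive difference, whose moments
were found by Kamat~\cite{kamat}. We know of no earlier proof that it is unimodal for large
$n$.

Several of our tools come from elsewhere. Counting the points of a congruence lattice by
their $\ell^1$ norm with a character sum is a device from the spectral theory of lens spaces,
due to Ikeda and Yamamoto~\cite{iy} and to Lauret, Miatello and Rossetti~\cite{lmr}. That a
non-trivial character confines the asymptotics of a lattice sum to a face is familiar from
Euler--Maclaurin formulas for polyhedra \cite{gs,pv}. Eventual unimodality of sums of
independent lattice variables was studied by Odlyzko and Richmond~\cite{or}, and there too
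the ends of the support are decisive. Their theorem does not cover $d$, which is a maximum of
$2^r$ dependent sums. For the limit density we use Ehrhard's inequality~\cite{ehrhard} and
the B-theorem~\cite{cfm}.

\paragraph{Contributions.}
\begin{enumerate}
\item The answer to the question (Theorem~\ref{thm:parity}). For every fixed $n\ge n_0$ and
all large $N$ there is one mode if $n$ is even and there are three if $n$ is odd.
\item A local expansion for every $n\ge3$, with all its periods and their leading amplitudes
(Theorem~\ref{thm:periods}). It explains why $3$, $4$ and $6$ are the exceptional values.
\item The growth of $M_n(N)$ in the exceptional cases, and $M_n(N)=o(\sqrt N)$ in all others
(Theorem~\ref{thm:growth}). This settles Problem~3 of~\cite{exact} for $n=6$, and for $n=4$
with even $N$.
\item For large $N$, all modes in the upper tail for every $n\ge4$
(Propositions~\ref{prop:top} and~\ref{prop:tilt}), and the absence of modes at the lower end
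for every $n\ge7$ (Proposition~\ref{prop:left}).
\item Unimodality of $f$, with a non-degenerate maximum, for $n\ge n_0$
(Theorem~\ref{thm:density}).
\end{enumerate}
The threshold $n_0$ is not made explicit, and it enters only through the last item. No proof
uses numerical computation.

\paragraph{Organisation.}
The expansion is derived in Section~\ref{sec:periods}. Sections~\ref{sec:tail}
and~\ref{sec:left} treat the two ends of the law, and Section~\ref{sec:density} the limit
density. The modes are counted in Section~\ref{sec:modes}, and Section~\ref{sec:open} lists
what remains open.

\section{The periodic expansion}\label{sec:periods}

Since $\sum_jjD_j=nX_n-N$, the edge vector lies in
\[
	\Lambda_N=\Bigl\{z\in\Z^r:\ \sum_jjz_j\equiv-N\pmod n\Bigr\}.
\]
All periods of the law come from this one congruence.

\subsection{Face densities}

For non-zero $\eps\in\{-1,0,1\}^r$ and $y>0$ put
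\[
	f_\eps(y)=\int\varphi(\eps_1t_1,\ldots,\eps_rt_r)\,dt .
\]
The integral is over the simplex where $t_j\ge0$, $\sum_jt_j=y$, and $t_j=0$ whenever
$\eps_j=0$; $dt$ is Lebesgue measure in all but one of the remaining $|\eps|_1$ coordinates.
Then $f_{-\eps}=f_\eps$ and $f=\sum_{\eps\in\{\pm1\}^r}f_\eps$. Scaling $t$ by $y$ gives
\begin{equation}\label{eq:mixture}
	f_\eps(y)=y^{|\eps|_1-1}\int e^{-\lambda y^2}\nu_\eps(d\lambda),
\end{equation}
with a finite positive measure $\nu_\eps$ of compact support in $(0,\infty)$. So $f_\eps$ is
positive for $y>0$ and extends to an entire function.

Let $\zeta$ be an $n$th root of unity of order $q$. We define an exponent $\beta_q$ and an
amplitude $a_\zeta$, which depends on $N$ only modulo $q$.
\begin{itemize}
\item For $q=1$ let $\beta_1=0$ and $a_1=f$.
\item For $q=2$ let $\beta_2=n-2$ and $a_{-1}=(-1)^N2^{1-n/2}\sum_\eps f_\eps^{(n/2-1)}$. The
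sum is over all $\eps$ that are non-zero exactly at the odd positions.
\item For $q\ge3$ let $\beta_q=n-1-2n/q$. For a primitive $q$th root of unity $\omega$ let
$\eps_j(\omega)$ be $1$ if $\omega^j=\zeta$, $-1$ if $\omega^j=\zeta^{-1}$, and $0$
otherwise. Put
\[
	a_\zeta=\kappa_\zeta\sum_{\omega\text{ of order }q}\omega^Nf_{\eps(\omega)},\qquad
	\kappa_\zeta=\prod_{j:\,\eps_j(\omega)=0}
	\frac{\ii\operatorname{Im}\zeta}{\operatorname{Re}\zeta-\operatorname{Re}\omega^j}\ne0 .
\]
The product does not depend on the choice of $\omega$.
\end{itemize}

\subsection{The expansion}

\begin{theorem}[Periods]\label{thm:periods}
Let $n\ge3$. There are entire functions $A_\zeta$, depending on $N$, such that
\[
	p(k)=\sum_{\zeta^n=1}\zeta^kA_\zeta(k)+O(e^{-cN}),\qquad 1\le k\le2N .
\]
If $\zeta$ has order $q$ and $C$ is fixed, then uniformly for complex $x$ with
$1\le|x|\le C\sqrt N$,
\begin{equation}\label{eq:A}
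	A_\zeta(x)=N^{-(1+\beta_q)/2}a_\zeta(x/\sqrt N)+O\bigl(N^{-r/2}|x|^{r-2-\beta_q}\bigr).
\end{equation}
Moreover $a_\zeta(y)=O(y^{r-1-\beta_q})$ as $y\to0$, and $a_\zeta\not\equiv0$ if $q\le3$ or
$q\mid N$.
\end{theorem}

\begin{proof}
\emph{Fourier inversion.} The characteristic function of $D$ is $\phi^N$, where
$\phi(\xi)=n^{-1}\sum_{i=1}^ne^{\ii(\xi_{i-1}-\xi_i)}$ and $\xi_0=\xi_n=0$. On the torus,
$|\phi|=1$ only at the $n$ points given by $e^{-\ii\xi_j}=\omega^j$ with $\omega^n=1$.
Translation by such a point multiplies $\phi$ by $\omega$. Hence, uniformly in $z\in\Z^r$,
\begin{equation}\label{eq:inversion}
	\Pr(D=z)=\sum_{\omega^n=1}\frac{\omega^N}{(2\pi)^r}\int_{|\xi|\le1/n}\phi(\xi)^N
	\prod_j\alpha_j^{z_j}\,d\xi+O(e^{-cN}),\qquad \alpha_j=\omega^je^{-\ii\xi_j}.
\end{equation}
On this ball, with $t=\sqrt N\xi$, Taylor expansion of $\log\phi$ near $0$ gives the usual
estimates
\begin{equation}\label{eq:cf}
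	|\phi(\xi)|^N\le e^{-c|t|^2},\qquad
	\phi(\xi)^N=\hat\varphi(t)+O\bigl(N^{-1/2}e^{-c|t|^2}\bigr),
\end{equation}
where $\hat\varphi$ is the characteristic function of $G$.

\emph{Summation over a sphere.} For $|w|>1=|\alpha|$,
\[
	\sum_{l\in\Z}\alpha^lw^{-|l|}=K(w,\alpha):=\frac{w^2-1}{(w-\alpha)(w-\alpha^{-1})},
\]
and therefore
\[
	\sum_{|z|_1=k}\prod_j\alpha_j^{z_j}=\frac1{2\pi\ii}\oint_{|w|=2}w^{k-1}\prod_jK(w,\alpha_j)\,dw .
\]
For $k\ge1$ the only poles are the $\alpha_j^{\pm1}$, and each lies within angle $1/n$ of an
$n$th root of unity $\zeta$. Group the poles by $\zeta$ and put $w=\zeta e^s$. The sphere has
$O(N^r)$ points, so summing~\eqref{eq:inversion} over it gives the first assertion with
\begin{equation}\label{eq:Adef}
	A_\zeta(x)=\sum_{\omega^n=1}\frac{\omega^N}{(2\pi)^r}\int_{|\xi|\le1/n}\phi(\xi)^N\,
	\frac1{2\pi\ii}\oint_{|s|=R}e^{xs}\prod_jK(\zeta e^s,\alpha_j)\,ds\,d\xi .
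\end{equation}
Any radius with $|\xi|<R\le3/n$ gives the same value. The choice $R=3/n$ shows that $A_\zeta$
is entire. For the estimates we take $R=2|\xi|+1/(n|x|)$.

\emph{Orders of the factors.} On this circle $K(\zeta e^s,\alpha_j)=(1+O(R))L_j$. For
$q\ge3$,
\[
	L_j=\frac1{s+\ii\xi_j}\ \ (\omega^j=\zeta),\qquad
	L_j=\frac1{s-\ii\xi_j}\ \ (\omega^j=\zeta^{-1}),\qquad
	L_j=K(\zeta,\omega^j)\ \ (\text{otherwise}),
\]
and for $\zeta=\pm1$,
\[
	L_j=\frac1{s+\ii\xi_j}+\frac1{s-\ii\xi_j}\ \ (\omega^j=\zeta),\qquad
	L_j=\frac{2s}{|\zeta-\omega^j|^2}\ \ (\text{otherwise}).
\]
Let $g$ count the $j\in\{1,\ldots,r\}$ with $\omega^j\in\{\zeta,\zeta^{-1}\}$. Since
$|s\pm\ii\xi_j|\ge R/2$, we have $\prod_jL_j=O(R^{-\rho})$, where $\rho=g$ for $q\ge3$ and
$\rho=2g-r$ for $q\le2$. Let $\omega$ have order $h$. Then $g=0$ unless $q\mid h$. If
$q\mid h$, then $g$ equals $n/h-1$, $n/h$ or $2n/h$ according as $q=1$, $q=2$ or $q\ge3$.
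Thus $\rho=r-\beta_q$ if $h=q$, and $\rho\le r-\beta_q-1$ otherwise.

\emph{Errors.} We have $1/n\le R|x|\le1+2C|t|$. So, for a fixed integer $l$, a function that
is $O(R^{-l})$ on the circle has integral $O(|x|^{l-1}e^{C'|t|})$ against $e^{xs}$.
By~\eqref{eq:cf} it contributes $O(N^{-r/2}|x|^{l-1})$ to~\eqref{eq:Adef}. The remainder
in~\eqref{eq:A} therefore absorbs the terms with $h\ne q$ and the factors $1+O(R)$. Since
$N^{-1/2}\le C/|x|$, it also absorbs the replacement of $\phi(\xi)^N$ by
$\hat\varphi(\sqrt N\xi)$. Extending the integration to $\xi\in\R^r$ then costs
$O(e^{-cN})$.

\emph{Main terms.} For $x>0$, Laplace inversion gives
\[
	\frac1{2\pi\ii}\oint e^{xs}\prod_{j:\,\eps_j\ne0}\frac{1}{s+\ii\eps_j\xi_j}\,ds
	=\int e^{-\ii\sum_j\eps_j\xi_ju_j}\,du ,
\]
where $u$ runs over the simplex in the definition of $f_\eps(x)$. Integrated against
$(2\pi)^{-r}\hat\varphi(\sqrt N\xi)$, this becomes $N^{-(r+1-|\eps|_1)/2}f_\eps(x/\sqrt N)$.
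The identity extends analytically to complex $x$. For $q\ge3$ the constant factors multiply
to $\kappa_\zeta$. For $q\le2$ expand the product into terms of this form. When $q=2$, each
of the $n/2-1$ even indices gives a factor $s/2$, which acts as $\frac12\,d/dx$. This
proves~\eqref{eq:A}.

The order of $a_\zeta$ at $0$ follows from~\eqref{eq:mixture}, and so does $a_{-1}(0)\ne0$.
If $q\ge3$ and $q\mid N$, then $a_\zeta/\kappa_\zeta$ is a sum of positive functions. If
$q=3$, it equals $2\cos(2\pi N/3)f_{\eps(\zeta)}$, and the cosine never vanishes.
\end{proof}

\subsection{The exceptional numbers of cells}

For $q\ge3$ we have $\beta_q+1=(q-2)\,n/q$. So the pairs $(n,q)$ with $q\mid n$, $q\ge2$ and
$\beta_q\le2$ are
\begin{equation}\label{eq:list}
	\beta_q=0:\ (3,3);\qquad \beta_q=1:\ (4,4),\ (6,3);\qquad
	\beta_q=2:\ (4,2),\ (5,5),\ (9,3).
\end{equation}
The pair $(3,3)$ is the sawtooth of \cite[Theorem~3.2]{exact}. In the central range the
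smooth part of $p$ changes by a relative amount of order $N^{-1/2}$ per step. A term with
$\beta_q=1$ is therefore too small to be seen in the local limit, but large enough to reverse
the sign of $\Delta p$.

\begin{corollary}[Local limit law]\label{cor:llt}
For $n\ge4$, uniformly for $y$ in compact subsets of $(0,\infty)$,
\[
	\sqrt N\,p(k)=f(y)+N^{-1/2}\sigma_kf_\eps(y)+O(N^{-1}).
\]
The middle term is absent unless $n=4$ or $n=6$, where
\begin{align*}
	n=4:&\quad \sigma_k=-4\cos\frac{\pi N}2\sin\frac{\pi k}2, &\eps&=(1,0,-1),\\
	n=6:&\quad \sigma_k=\frac4{\sqrt3}\cos\frac{2\pi N}3\sin\frac{2\pi k}3, &\eps&=(1,-1,0,1,-1).
\end{align*}
\end{corollary}

\begin{proof}
We have $\kappa_{\ii}=\ii$ for $n=4$, and $\kappa_\zeta=-\ii/\sqrt3$ for $n=6$ and
$\zeta=e^{2\pi\ii/3}$. With~\eqref{eq:list} this gives the terms with $\zeta\ne1$. It remains
to gain one order in the remainder of $A_1$. There the terms with $\omega\ne1$ have
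$\rho\le-1$. For $\omega=1$ the factor $K=\sinh s/(\cosh s-\cos\xi_j)$ equals
$(1+O(R^2))L_j$ and is even in $\xi$. So $\phi^N$ may be replaced by its real part, which is
$\hat\varphi(t)+O(N^{-1}e^{-c|t|^2})$ because the cubic term of $\log\phi$ is imaginary.
\end{proof}

For $n=4$ and $4\mid N$ the correction is largest at $k\equiv3\pmod4$. This agrees with the
maxima at $19$, $23$ and $27$ reported for $N=300$ in \cite[Numerical
observation~2.2]{limit}. For $n=4$ and odd $N$ the correction vanishes.

\begin{corollary}[Differences]\label{cor:diff}
Let $n\notin\{3,4,6\}$, or let $n=4$ and $N$ be odd. For fixed $C$ and $2\le k\le C\sqrt N$,
\begin{equation}\label{eq:diff1}
	N\,\Delta p(k)=f'(y)+O(y^{r-2}/k).
\end{equation}
In particular, there are $k_0$ and $\delta>0$ such that $\Delta p(k)>0$ for
$k_0\le k\le\delta\sqrt N$. If $n\ge7$ and $n\ne9$, then also, uniformly for $y$ in compact
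subsets of $(0,\infty)$,
\begin{equation}\label{eq:diff2}
	N^{3/2}\Delta^2p(k)=f''(y)+O(N^{-1/2}).
\end{equation}
\end{corollary}

\begin{proof}
Each $\zeta\ne1$ has $\beta_q\ge2$, or has $\beta_q=1$ and $a_\zeta=0$. In both cases
$A_\zeta(k)=O(N^{-r/2}k^{r-3})$. By Cauchy's estimate on discs of radius $k/2$, the
derivative of the remainder of $A_1$ in~\eqref{eq:A} obeys the same bound. So does the Taylor
error of the main term, since $f''(y)=O(y^{r-3})$. This is~\eqref{eq:diff1}. The next claim
follows because $f'(y)\ge cy^{r-2}$ near $0$, by~\eqref{eq:mixture}.

If $n\ge7$ and $n\ne9$, then $\beta_q\ge3$ for all $q\ge2$. On the stated range the periodic
terms are then $O(N^{-2})$, and so is the second derivative of the remainder of $A_1$. This
gives~\eqref{eq:diff2}.
\end{proof}

\section{The upper tail}\label{sec:tail}

For a sign pattern $\eps\in\{\pm1\}^r$ put $\eps_0=\eps_n=0$ and
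\[
	\ell_\eps=\sum_j\eps_jD_j=\sum_{i=1}^n\gamma_iX_i,\qquad \gamma_i=\eps_{i-1}-\eps_i .
\]
Then $d=\max_\eps\ell_\eps$. The two end coefficients $\gamma_i$ are $\pm1$, and the others
lie in $\{0,\pm2\}$. A cell with $\gamma_i=2$ is a \emph{peak} of $\eps$. Each peak uses its
own pair $(+,-)$ of consecutive signs, so there are at most $m=\lfloor r/2\rfloor$ peaks. An
asterisk refers to the alternating pattern $\eps^*=(+,-,+,\ldots)$.

\subsection{The end of the support}

The parity of $n$ enters here. For even $n$ the alternating pattern has a coefficient $1$,
and moving one observation from a peak to that cell lowers $\ell_*$ by $1$. For odd $n$ an
observation that leaves the peaks lowers $\ell_*$ by $3$ or $4$, so the defects $1$, $2$ and
$5$ cannot be produced in this way.

\begin{proposition}[Modes near $2N$]\label{prop:top}
Let $n\ge4$. There is $\tau>0$ with the following property for all large $N$. The mass $p$ is
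strictly decreasing on $[(2-\tau)N,\,2N-17]$, and the modes in $((2-\tau)N+1,\,2N]$ are
exactly the points $2N-j$, $j\in J_n$. Here $J_n=\emptyset$ for even $n$, and
\[
	J_5=\{0,3,7,10,13,16\},\qquad J_7=J_9=\{0,4,7\},\qquad J_n=\{0,4\}\quad(n\ge11\text{ odd}).
\]
\end{proposition}

\begin{proof}
Among the $n^N$ labelled samples, let $w_j$ count those with $d=2N-j$, and let $v_j$ count
those with $\ell_*=2N-j$. Then $v_j=[u^j]B_*(u)^N$, where $B_\eps(u)=\sum_iu^{2-\gamma_i}$.
Call a pattern \emph{minor} if it differs from $\eps^*$ and, when $n$ is even, from
$-\eps^*$. Let $E_j$ count the samples with $\ell_\eps\ge2N-j$ for some minor $\eps$. We
consider $j\le2\tau N$, with $\tau$ small.

If $\ell_\eps\ge2N-j$, at most $j$ observations lie outside the peaks of $\eps$. So a pattern
with fewer than $m$ peaks contributes to $E_j$ at most
\begin{equation}\label{eq:minor}
	\sum_{i\le j}\binom Nin^i(m-1)^{N-i}.
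\end{equation}
For small $\tau$ this is $o(m^{N-j})$, uniformly in $j$. On the other hand $v_j\ge m^{N-j}$
whenever $v_j\ne0$.

\emph{Even $n$.} Both $\eps^*$ and $-\eps^*$ have the polynomial $m+u+u^3+mu^4$, and hence
$|w_j-2v_j|\le E_j$. If a pattern has $m$ peaks and an end coefficient $1$, its pairs $(+,-)$
fill the other $2m$ positions, so it is $\pm\eps^*$. A minor pattern with $m$ peaks therefore
has $B_\eps(u)\le m+nu^2$ on $[0,1]$. For $j\ge1$ take $u=\sqrt{j/N}$. The contribution of
such a pattern to $E_j$ is at most
\[
	u^{-j}(m+nu^2)^N\le m^Ne^{nj}(N/j)^{j/2},
	\qquad\text{whereas}\qquad v_j\ge\binom Njm^{N-j}\ge m^N\Bigl(\frac N{mj}\Bigr)^j .
\]
The ratio is at most $(me^n\sqrt{2\tau})^j$. So for small $\tau$ we have $E_j\le v_j$, and
$v_j\le w_j\le3v_j$, for $j\ge1$. Moving one observation from a peak to the cell with
$\gamma_i=1$ and counting in two ways gives $m(j+1)v_{j+1}\ge(N-j)v_j$. For small $\tau$ this
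yields $v_{j+1}\ge4v_j$, so $w_{j+1}>w_j$ for $1\le j\le\tau N$. Finally
$w_0\le2^rm^N<Nm^{N-1}=v_1\le w_1$.

\emph{Odd $n$, large $j$.} Now $m\ge2$ and $B_*=m+2u^3+(m-1)u^4$. Every minor pattern has
fewer than $m$ peaks, and $|w_j-v_j|\le E_j$. So $w_j\sim v_j$ uniformly over the $j$ with
$v_j\ne0$, which are all $j\notin\{1,2,5\}$. Write
\[
	v_j=\sum_{3a+4b=j}\theta(a,b),\qquad
	\theta(a,b)=\frac{N!}{a!\,b!\,(N-a-b)!}\,2^a(m-1)^bm^{N-a-b}.
\]
If $a\ge8(b+1)$, then $\theta(a-1,b+1)/\theta(a,b)=a(m-1)/(2(b+1))\ge4$. Otherwise
$b>(j-24)/28$. In that case, for $j\ge100$ and small $\tau$,
\[
	\frac{\theta(a+3,b-2)}{\theta(a,b)}
	=\frac{8b(b-1)(N-a-b)}{m(m-1)^2(a+1)(a+2)(a+3)}\ge\frac{cN}j\ge4 .
\]
Both moves lead to terms of $v_{j+1}$, and each term is reached at most twice. Hence
$v_{j+1}\ge2v_j$, and $w_{j+1}>w_j$, for $100\le j\le\tau N$.

\emph{Odd $n$, fixed $j$.} By~\eqref{eq:minor}, $E_j=O(N^j(m-1)^N)$. At most $E_{j-1}$
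samples have $\ell_*=2N-j<d$ (with $E_{-1}=0$), and at most $E_j$ have $\ell_*<2N-j=d$. The
latter include the $\binom Nj(m-1)^{N-j}$ samples with $j$ observations in cell $1$ and the
rest in the cells $3,5,\ldots,n-2$. So $w_j-v_j$ is positive and of exact order
$N^j(m-1)^N$. Also $m^{-N}(v_{j+1}-v_j)$ is a polynomial in $N$. It follows that, for large
$N$, $w_{j+1}<w_j$ if $v_{j+1}<v_j$, and $w_{j+1}>w_j$ if $v_{j+1}\ge v_j$.

For $0\le i\le\min(h,2)$ the dominant term of $v_{3h+i}$ is $\theta(h-i,i)$. Hence
\[
	\frac{v_{3h+1}}{v_{3h}}\to\frac{h(m-1)}2,\qquad
	\frac{v_{3h+2}}{v_{3h+1}}\to\frac{(h-1)(m-1)}4\ \ (h\ge1),\qquad
	\frac{v_{3h+2}}{v_{3h+3}}\to0 .
\]
The ratio $v_{j+1}/v_j$ tends to $1$ only for $(m,j)=(2,6)$, $(3,3)$, $(3,10)$, $(5,7)$ and
$(2,16)$. In the first four cases both sums have one term, and $v_{j+1}=v_j$ exactly. In the
last, $v_{16}=\theta(4,1)+\theta(0,4)$ and $v_{17}=\theta(3,2)=\theta(4,1)$. So $w_{j+1}<w_j$
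exactly for $j\in\{0,3,4,7,10,13,16\}$ if $m=2$, for $j\in\{0,4,7\}$ if $m=3,4$, and for
$j\in\{0,4\}$ if $m\ge5$. The modes are the starting points of the runs of these descents.
\end{proof}

The maxima at $2N-3$ for $(N,n)=(10,5)$, and at $2N$ for $(10,7)$ and $(20,9)$, which are
recorded in \cite[Numerical observation~2.2]{limit}, all belong to this list.

\subsection{The intermediate range}

\begin{proposition}[Exponential tilting]\label{prop:tilt}
Fix $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge4$, there is $C_0$ such that, for large $N$, $\Delta p(k)<0$ whenever
$C_0\sqrt N\le k\le(2-\tau)N$.
\item[(b)] If $n=3$ and $N$ is large, then $p(k)>p(k\pm1)$ whenever $\tau N\le k\le N$ and
$k\equiv2N\pmod3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu_\eps(t)=n^{-1}\sum_ie^{t\gamma_i}$. If $\eps$ has $h$ sign changes, then
\[
	n\mu_\eps(t)=n-2+2\cosh t+h(\cosh2t-1)+\tfrac12(\eps_1-\eps_r)(\sinh2t-2\sinh t).
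\]
For $t>0$ we have $0<\sinh2t-2\sinh t<\cosh2t-1$. Hence $\mu_\eps(t)\le\mu_*(t)$, and the
inequality is strict for minor $\eps$. Choose $t$ with $N(\log\mu_*)'(t)=k$. The function
$(\log\mu_*)'$ increases from $0$ to $2$ with derivative at most $4$, so
$k/(4N)\le t\le t_0(\tau)$.

Partition $\Z^r$ into orthants $O_\eps$, counting $0$ as positive. Let $P_\eps$ be the
multinomial law with cell probabilities proportional to $e^{t\gamma_i}$, and put
$\pi_\eps(l)=P_\eps(D\in O_\eps,\ \ell_\eps=l)$. Then
\begin{equation}\label{eq:tilt}
	p(l)=e^{-tl}\sum_\eps\mu_\eps(t)^N\pi_\eps(l).
\end{equation}
The tilted cell probabilities are bounded below. Let $\psi$ be the centered normal density
with the covariance of $D/\sqrt N$ under $P_\eps$. Uniformly in $t\in[0,t_0]$ and
$z\in\Lambda_N$,
\begin{equation}\label{eq:llt}
	P_\eps(D=z)=nN^{-r/2}\bigl(\psi(u)+O(N^{-1/2}e^{-c|u|^2})\bigr),\qquad
	u=(z-\E_\eps D)/\sqrt N .
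\end{equation}
Indeed, for $|u|\le N^{1/6}$ Stirling's formula gives the relative error
$O((1+|u|^3)/\sqrt N)$. For larger $|u|$ both the main term and, by Hoeffding's inequality,
the probability are within the remainder.

(a) For $n\ge4$ the differences $\gamma_i-\gamma_{i'}$ have greatest common divisor $1$.
Either some $\gamma_i$ is $0$, while $\gamma_1=\pm1$, or both $2$ and $-2$ occur together with
$\pm1$. So there is $z^\eps\in\Lambda_0$ with $\sum_j\eps_jz^\eps_j=1$, and every integer
level of $\ell_\eps$ meets $\Lambda_N$ in a translate of a fixed lattice of rank $r-1$.

The hyperplane $\ell_*=k$ passes through $\E_*D$. It contains at least $cN^{(r-1)/2}$ points
of $\Lambda_N$ within distance $\sqrt N$ of $\E_*D$. Since $\eps^*_j\E_*D_j\ge cNt\ge ck/4$,
these points lie in $O_*$ once $C_0$ is large. By~\eqref{eq:llt},
\begin{equation}\label{eq:lower}
	p(k)\ge cN^{-1/2}e^{-tk}\mu_*(t)^N,
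\end{equation}
with $c$ independent of $C_0$.

Translation by $z^\eps$ maps the level $k$ of $\ell_\eps$ onto the level $k+1$.
By~\eqref{eq:llt} it changes a point probability by $O(N^{-(r+1)/2}e^{-c|u|^2})$, and these
changes sum to $O(1/N)$ over the level. A point can enter or leave $O_\eps$ only if
$|z_j|\le|z^\eps|_1$ for some $j$. On the two levels such points lie in boundedly many affine
subspaces of codimension two, each of probability $O(1/N)$. Hence
$\pi_\eps(k+1)=\pi_\eps(k)+O(1/N)$. By~\eqref{eq:tilt} and~\eqref{eq:lower},
\[
	e^tp(k+1)\le(1+C_1N^{-1/2})\,p(k),
\]
with $C_1$ independent of $C_0$. Since $t\ge C_0/(4\sqrt N)$, it suffices to take $C_0>4C_1$.

(b) Here $\ell_*=3X_2-N$, so its levels that meet $\Lambda_N$ are those congruent to $2N$
modulo $3$. At such a level the proof of~\eqref{eq:lower} applies. At the levels $k\pm1$ only
minor patterns contribute to~\eqref{eq:tilt}. As $t$ stays in a compact subset of
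$(0,\infty)$, their contribution is exponentially smaller.
\end{proof}

\section{The smallest values}\label{sec:left}

For bounded $k$ the periodic terms are as large in order as the smooth term, and monotonicity
becomes a problem of counting lattice points.

\begin{proposition}[The lower end]\label{prop:left}
Let $n\ge7$ and fix $k_0$. For large $N$, $p$ is strictly increasing along the support points
in $[0,k_0]$.
\end{proposition}

\begin{proof}
Let $s_k$ be the number of $z\in\Lambda_N$ with $|z|_1=k$; it depends on $N$ only modulo $n$.
By~\eqref{eq:llt} with $t=0$, $p(k)=n\varphi(0)N^{-r/2}(s_k+o(1))$. If $n\mid N$, then
$s_0=1<s_2$, because $\pm(1,0,\ldots,0,1)\in\Lambda_N$. It therefore suffices to prove
$s_k>s_{k-1}$ for $k\ge2$.

Detecting the congruence by characters, as in~\cite{lmr}, gives
\begin{equation}\label{eq:theta}
	n(1-u)\sum_ks_ku^k=\sum_{\omega^n=1}\omega^N\,\frac{(1-u)^3(1-u^2)^{n-1}}{(1-u^q)^{2n/q}},
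\end{equation}
where $q$ is the order of $\omega$. Put $Q=(1+u)/(1-u)$ and $H=1+u^2+u^3+u^4+\cdots$, and let
\[
	T^{(n)}=(1+u)Q^{n-2},\qquad W^{(n)}=(1+u)^3(1+u^2)^2H^{n-3}.
\]
The term $\omega=1$ in~\eqref{eq:theta} is $T^{(n)}$. The coefficients of every other term
are bounded in modulus by those of $W^{(n)}$. For $q=2$ the term is $\pm(1-u)^3/(1-u^2)$, so
this is clear. For $q\ge3$ it holds because $H$ majorizes both $1-u^2$ and
$(1-u^2)/(1-u^q)$, and $2n/q\le n-3$ by~\eqref{eq:list}. So it is enough to show that
$V^{(n)}=T^{(n)}-(n-1)W^{(n)}$ has coefficients $V^{(n)}_k>0$ for $k\ge2$. Its first
coefficients are
\[
	V_0^{(n)}=2-n,\qquad V_1^{(n)}=-n,\qquad V_2^{(n)}=(n-1)(n-6).
\]

We use induction, starting from $n=6$ with the weak inequality. Since
$(1+u)H=(1+u^3)/(1-u)$,
\[
	(1-u)^3V^{(6)}=\frac{(1+u)^5}{1-u}-5(1+u^2)^2(1+u^3)^3 .
\]
The first series has the coefficients $1,6,16,26,31,32,32,\ldots$. The polynomial
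$(1+u^2)^2(1+u^3)^3=1+2u^2+3u^3+\cdots$ has no coefficient above $6$. So the right side is
coefficientwise at least $-4+6u+6u^2$. This gives $V^{(6)}_k\ge2(2k+1)(k-2)\ge0$ for $k\ge2$.

Suppose that $n\ge6$ and $V_k^{(n)}\ge0$ for $k\ge2$, and write $T=T^{(n)}$. Then
\[
	V^{(n+1)}=\Bigl(Q-\frac n{n-1}H\Bigr)T+\frac n{n-1}HV^{(n)} .
\]
The bracket is coefficientwise at least $2u-1/(n-1)$. For $k\ge3$ we have
$[u^k]HV^{(n)}\ge V^{(n)}_0+V^{(n)}_1=-2(n-1)$. The sequence $T_k$ is non-decreasing, and it
is log-concave as a convolution of log-concave sequences. Hence
$T_k/T_{k-1}\le T_2/T_1=2(n-1)(n-2)/(2n-3)<n-1$ for $k\ge2$. Therefore, for $k\ge3$,
\[
	V_k^{(n+1)}\ge2T_{k-1}-\frac{T_k}{n-1}-2n\ge T_2-2n>0 .\qedhere
\]
\end{proof}

\section{The limit density}\label{sec:density}

In this section $n$ varies. The property that we need is
\begin{equation}\tag{U}
	f\text{ has exactly one critical point }y_n\text{ in }(0,\infty),\text{ and }f''(y_n)<0 .
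\end{equation}
Write $S=\|Y\|$, where $Y$ is a standard normal vector in $\R^r$ and $\|\cdot\|$ is a norm.
Let $F$ be the distribution function of $S$, and $\Phi$ the standard normal one. We use two
results that hold for every norm. By Ehrhard's inequality~\cite{ehrhard}, $\Phi^{-1}\circ F$
is concave on $(0,\infty)$. By the B-theorem of Cordero-Erausquin, Fradelizi and
Maurey~\cite{cfm}, $\log F(e^t)$ is concave in $t$; that is, $yf(y)/F(y)$ is non-increasing.

\begin{theorem}[Unimodality of the limit]\label{thm:density}
There is $n_0\ge10$ such that \textup{(U)} holds for all $n\ge n_0$.
\end{theorem}

\begin{proof}
\emph{The right side.} With $h=\Phi^{-1}\circ F$ we have $f'=\Phi'(h)(h''-hh'^2)$ and $h'>0$.
This gives the known consequence of Ehrhard's inequality
\begin{equation}\label{eq:right}
	F(y)>\tfrac12\quad\Longrightarrow\quad f'(y)<0 .
\end{equation}

\emph{The left side.} Let $r\ge4$ and suppose that $f'(y)\le0$. By~\eqref{eq:mixture},
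$f(y)=y^{r-1}\psi(y^2)$ with $\log\psi$ convex. The assumption says that
$(\log\psi)'(y^2)\le-(r-1)/(2y^2)$. The tangent line at $y^2$ gives, for
$1-r^{-1/2}\le x\le1$,
\[
	\log\frac{f(xy)}{f(y)}\ge(r-1)\Bigl(\log x+\frac{1-x^2}2\Bigr)
	\ge-\frac32(r-1)(1-x)^2\ge-\frac32 .
\]
Integration over $x$ yields $F(y)\ge e^{-3/2}r^{-1/2}yf(y)$. Since $e^{3/2}<5$,
\begin{equation}\label{eq:leftside}
	yf(y)/F(y)>5\sqrt r\quad\Longrightarrow\quad f'(y)>0 .
\end{equation}

\emph{The center.} Let $g_r$ be the density of $L=\sqrt r\log(S/\E S)$. The sequence
$|Z_{j+1}-Z_j|$ is stationary and $1$-dependent. By the central limit theorem for such
sequences~\cite{hr} and the moments in \cite[Theorem~4.2]{limit}, $L$ converges in law to a
centered normal variable of variance $2\pi/3+\sqrt3-3>0$. Let $g$ be its density.

The variable $L$ is the sum of $\sqrt r\log|Y|$, with $|Y|$ the Euclidean length, and a
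function of the independent direction $Y/|Y|$. Hence, for $r\ge4$,
\[
	|\E e^{\ii sL}|\le\frac{|\Gamma((r+\ii s\sqrt r)/2)|}{\Gamma(r/2)}
	=\prod_{j\ge0}\Bigl(1+\frac{rs^2}{(r+2j)^2}\Bigr)^{-1/2}
	\le\Bigl(1+\frac{s^2}{9r}\Bigr)^{-r/2}\le\Bigl(1+\frac{s^2}{36}\Bigr)^{-2}.
\]
By Fourier inversion and dominated convergence, $g_r$, $g_r'$ and $g_r''$ tend uniformly to
$g$, $g'$ and $g''$. With $y=e^{t/\sqrt r}\,\E S$,
\[
	yf(y)=\sqrt r\,g_r(t),\qquad y^2f'(y)=r\bigl(g_r'(t)-r^{-1/2}g_r(t)\bigr).
\]
Fix $t_1>0$ with $g(-t_1)>5\int_{-\infty}^{-t_1}g$. For large $r$ the hypothesis
of~\eqref{eq:leftside} holds at $t=-t_1$, and by the B-theorem it then holds for all
$t\le-t_1$. For large $r$ the hypothesis of~\eqref{eq:right} holds for all $t\ge t_1$. On
$[-t_1,t_1]$ the function $g_r'-r^{-1/2}g_r$ tends in $C^1$ to $g'$, whose only zero is $0$,
with $g''(0)<0$. For large $r$ it therefore has exactly one zero there, with negative
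derivative.
\end{proof}

\section{The number of modes}\label{sec:modes}

Let $n\ge4$. Take $\tau$ from Proposition~\ref{prop:top} and apply
Proposition~\ref{prop:tilt}(a) with $\tau/2$. For large $N$ we obtain:
\begin{equation}\label{eq:tailmodes}
	\begin{gathered}
	p\text{ is strictly decreasing on }[C_0\sqrt N,\,2N-17],\\
	\text{and its modes above }C_0\sqrt N+1\text{ are the points }2N-j,\ j\in J_n .
	\end{gathered}
\end{equation}

\subsection{Growth}

\begin{theorem}[Growth of the number of modes]\label{thm:growth}
Fix $n\ge3$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] $M_3(N)=N/3+o(N)$.
\item[(b)] Let $n=6$, or let $n=4$ and $N$ be even. With $\eps$ as in
Corollary~\ref{cor:llt},
\[
	\frac{M_n(N)}{\sqrt N}=\frac1q\operatorname{Leb}\{y>0:\ f'(y)/f_\eps(y)\in I\}+o(1).
\]
For $n=4$ we have $q=4$ and $I=(-4,4)$. For $n=6$ we have $q=3$, with $I=(-2,4)$ if $3\mid N$
and $I=(-2,1)$ otherwise. In each case the measure is positive and finite.
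\item[(c)] In all other cases $M_n(N)=o(\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:tilt}(b), exactly every third integer in $[\tau N,N]$ is a mode,
up to $O(1)$ exceptions at the ends. Since $d=\max(|X_3-X_1|,|3X_2-N|)$, for $k>N$ we have
$p(k)=\Pr(3X_2=N+k)$, which decreases along the support. Now let $\tau\to0$.

(b) By Corollary~\ref{cor:llt}, locally uniformly in $y>0$,
\[
	N\,\Delta p(k)=f'(y)+(\sigma_{k+1}-\sigma_k)f_\eps(y)+o(1).
\]
Over one period the differences $\sigma_{k+1}-\sigma_k$ are $\pm(4,-4,-4,4)$ for $n=4$. For
$n=6$ they are $(2,-4,2)$ if $3\mid N$ and $(-1,2,-1)$ otherwise. So near a point where
$f'/f_\eps\in I$ there is exactly one mode per period, and near a point where
$f'/f_\eps\notin\bar I$ there is none.

The ratio $f'/f_\eps$ is analytic on $(0,\infty)$ and changes sign, so it equals an endpoint
of $I$ only at isolated points. The set in the statement is open and contains a maximum point
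of $f$. It is contained in $(0,C_0]$, since by~\eqref{eq:tailmodes} there are no modes above
$C_0\sqrt N+1$. Finally, at most $\delta\sqrt N+1$ modes lie below $\delta\sqrt N$. Letting
$\delta\to0$ gives the formula.

(c) By~\eqref{eq:tailmodes} and Corollary~\ref{cor:diff}, all but boundedly many modes have
$y\in[\delta,C_0]$. In this interval $f'$ has finitely many zeros. By~\eqref{eq:diff1}, for
large $N$ these modes lie in arbitrarily small neighbourhoods of the zeros.
\end{proof}

\subsection{The exact count}

\begin{theorem}[Parity and unimodality]\label{thm:parity}
\leavevmode
\begin{enumerate}
\item[(a)] For every fixed odd $n\ge3$ and all large $N$, the law of $d$ is not unimodal.
\item[(b)] Let $n\ge7$, $n\ne9$, and assume \textup{(U)}. For all large $N$ the modes are the
points $2N-j$, $j\in J_n$, and exactly one further mode, which lies at $y_n\sqrt N+O(1)$.
\item[(c)] For every fixed $n\ge n_0$ and all large $N$,
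\[
	M_n(N)=\begin{cases}1,& n\text{ even},\\ 3,& n\text{ odd}.\end{cases}
\]
For odd $n$ the two non-central modes are $2N-4$ and $2N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:growth}(a) for $n=3$, and from~\eqref{eq:tailmodes}
for odd $n\ge5$, where $J_n$ has at least two elements.

(b) By Proposition~\ref{prop:left} and Corollary~\ref{cor:diff}, $p$ increases strictly along
the support up to $\delta\sqrt N$. From $C_0\sqrt N$ on it is described
by~\eqref{eq:tailmodes}. We may assume $\delta<y_n<C_0$. Choose $\eta>0$ such that
$[y_n-2\eta,y_n+2\eta]$ lies in $(\delta,C_0)$ and $f''<0$ on it. For
$y\in[\delta/2,2C_0]$ with $|y-y_n|\ge\eta$, formula~\eqref{eq:diff1} shows that $\Delta p(k)$
has the sign of $y_n-y$. For $|y-y_n|\le2\eta$, formula~\eqref{eq:diff2} shows that $\Delta p$
is strictly decreasing. So $\Delta p$ changes sign exactly once in this range, which gives
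one mode, consisting of one or two points. There $f'(y)=O(N^{-1/2})$ by~\eqref{eq:diff1}, and
hence $y=y_n+O(N^{-1/2})$.

Part (c) follows from (b) and Theorem~\ref{thm:density}.
\end{proof}

The modes near $2N$ have exponentially small mass, so they do not affect critical values at
a fixed level. The modes of Theorem~\ref{thm:growth}(b) lie in the body of the law.

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{The limit density for every $n$.} We have not proved (U) for $n<n_0$. It is a
statement about the mean successive difference of a normal sample and does not involve $N$.
If it holds for all even $n\ge8$, then the values $n\ge3$ for which the exact law is unimodal
for all large $N$ are precisely the even $n\ge8$.
\item \textbf{The borderline cases.} For $n=5$, $n=9$, and $n=4$ with odd $N$, a periodic
term has the order of the second difference of the smooth part. Whether the central mode
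splits then depends on the values of the amplitudes at the maximum of $f$. We prove only the
bound $o(\sqrt N)$ for the number of central modes in these cases.
\item \textbf{Growing $n$.} Our thresholds for $N$ depend on $n$ in an unspecified way. How
large must $N$ be, in terms of $n$, for Theorem~\ref{thm:parity}(c) to hold?
\end{enumerate}

\section*{Conclusion}

For fixed $n$ and large $N$, two mechanisms produce additional modes in the uniform null law
of $d$. The congruence on the edge vector creates oscillations whose periods divide $n$. They
give a number of modes of order at least $\sqrt N$ exactly for $n=3$, for $n=6$, and for
$n=4$ with even $N$. The gaps among the values of the alternating sign pattern create modes
near $2N$ for every odd $n\ge5$, and none for even $n$. For $n\ge n_0$ only the second
mechanism produces additional modes, and the law has one mode or three according to the
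parity of $n$.

\end{document}
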